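# MSO-Definable Under-Approximations of TSO with Ordered Data are PSPACE Complete or Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdulla, Atig, Furbach and Garg showed that reachability under total store ordering (TSO) with an infinite data domain is undecidable, and that it is PSPACE complete for context bounded runs. We ask how far context bounding can be relaxed. An under-approximation is here any class of execution graphs (program order and reads-from) over fixed threads and shared variables. The target is a control state for each thread.

Suppose that programs can test a strict order on values. We prove that reachability is undecidable within *every* class of unbounded treewidth. We also prove that every class of bounded treewidth has bounded pathwidth. Consequently, reachability within a nonempty class definable in monadic second-order logic (MSO) is PSPACE complete if the class has bounded treewidth, and undecidable otherwise.

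This characterisation needs both definability and order. Without definability, bounded treewidth does not ensure decidability. With (dis)equality tests only, bounded treewidth yields a finite cutoff for the data domain, but is not necessary for decidability.

## 1 Introduction

Under TSO, a write waits in a FIFO buffer before other threads can see it. Although the buffers are unbounded, reachability is decidable when values come from a finite domain [6]. Many protocols, however, compare tickets or sequence numbers that grow without bound. Abdulla, Atig, Furbach and Garg [1] therefore studied TSO programs over the natural or real numbers, with equality, order and gap constraints as guards. They proved that reachability is undecidable, and that it becomes PSPACE complete when the number of contexts is bounded.

Their conclusion asks how more expressive under-approximations affect decidability and complexity. One might expect a hierarchy in which more behaviours are covered at a higher cost. In this paper, we consider all under-approximations at once and show that, for ordered data and MSO-definable classes, there is no such hierarchy.

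We represent a run by its *trace*, the graph of its memory events with program order and reads-from edges. A *class* is any set of traces over fixed threads and variables, and a target names one control state per thread. A class is *analysable* if some terminating algorithm finds every target that is reachable within the class and never reports an unreachable target. With finite data, every class is analysable.

Our main lower bound is that, as soon as guards can express a strict order, no class of unbounded treewidth is analysable (Theorem 2). The class need not be definable, computable, or closed under any operation. Two obstacles arise. The class dictates the shape of the execution, so the reduction must find room for a computation inside a trace that it did not design. The class also dictates the variables, so unrelated threads may overwrite or imitate the messages of the reduction.

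For the first obstacle, we prove that traces of large *pathwidth* contain a regular pattern, which we call a ribbon. Ribbons contain grids, so bounded treewidth and bounded pathwidth coincide for TSO (Theorem 1). For the second, we give a protocol that detects both loss and interference using order tests alone. The collapse to pathwidth then gives the dichotomy: with order, each nonempty MSO-definable class has a PSPACE complete or an undecidable reachability problem (Theorem 3).

Finally, we determine the role of bounded treewidth for every set of relations considered in [1].

| Relations | Necessary for analysability | Sufficient for analysability |
|---|---|---|
| contained in $\{=,\neq\}$ or in $\{=,\le\}$ | no (Theorem 6) | yes (Theorem 5) |
| all other sets | yes (Theorem 2) | no (Theorem 4) |

## 2 Related Work

Context bounding is due to Qadeer and Rehof [16] and was adapted to TSO in [7,8]. The undecidability proof of [1] reduces from lossy channel systems with data [2] and chooses its own threads, variables and schedule. The idea of linking messages through their data to detect losses comes from [2].

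Bounded treewidth is a well-known sufficient condition for the decidability of definable under-approximations [15,5], including systems with stacks and gap constraints [3]. Our upper bound follows this approach, with words in place of trees. The closest work for weak memory is by Conrado and Pavlogiannis [11], who study the same graphs over finite data. They show that TSO has unbounded treewidth, and they use treewidth bounds to verify programs under MSO-definable memory models.

In the other direction, Seese [18] proved that unbounded treewidth makes the MSO theory of a graph class, with edge quantification, undecidable. This does not transfer to reachability: the class of all TSO traces has unbounded treewidth, and its finite-data reachability problem is decidable. Di Giusto et al. [13] prove unbounded treewidth and undecidable reachability for one particular class of message-passing behaviours. We know of no earlier lower bound that applies to arbitrary classes of TSO executions.

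We borrow three further ideas. Appendix A uses protrusion replacement [10] and a finite form of local limit arguments [9]. Appendix B uses the lock chaining of Kahlon, Ivančić and Gupta [14].

## 3 Total Store Order (TSO)

We use the model of [1]. The domain $\mathtt D$ is $\mathbb N$ or $\mathbb R$. Guards come from a set $\mathsf{Rl}\subseteq\mathsf{Rl}_{\le n}=\{=,\neq,<,\le,<_n,\le_n\mid n\in\mathbb N\}$, where $a<_n b$ means $a+n<b$ and $a\le_n b$ means $a+n\le b$. We identify $\le_0$ with $\le$.

Call $\mathsf{Rl}$ *ordered* if it is contained neither in $\{=,\neq\}$ nor in $\{=,\le\}$. It then contains a relation that implies $<$, or it contains both $\le$ and $\neq$. Either way, there is a test that implies $a<b$ and succeeds whenever $b-a$ exceeds a fixed constant. We write this test as $<$. Our lower bounds use no other guard, and the values in their intended runs can be scaled up to pass it.

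*Programs.* A program has a finite set $\mathcal T$ of threads and a finite set $\mathcal X$ of shared variables. A thread is a finite automaton with private registers. Its operations are $r:=r'$, $r:=\circledast$ (guess a value), guards, $\mathsf{rd}(x,r)$, $\mathsf{wt}(x,r)$ and $\mathsf{arw}(x,r,r')$. All registers and variables start at $0$.

*TSO Semantics.* A write enters the buffer of its thread. The oldest entry of any buffer may move to memory at any time. A read of $x$ returns the newest entry for $x$ in the thread's own buffer, or the memory value if there is none. The operation $\mathsf{arw}(x,r,r')$ requires an empty buffer and that $x$ equals $r$ in memory, and it sets $x$ to $r'$. We count it as both a read and a write. When preceded by $r:=\circledast$, it can read any value.

*Traces.* The trace of a run has one event for each executed $\mathsf{rd}$, $\mathsf{wt}$ or $\mathsf{arw}$. The event is labelled by its thread, kind and variable, but not by values. A *successor edge* joins consecutive events of a thread. A *reads-from edge* joins each read to its *source*, the write that supplied its value. A read of the initial value has no source. Treewidth and pathwidth refer to the underlying undirected graph.

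A *computation* of a thread is an execution of that thread alone, in which reads return arbitrary values. We use two properties of TSO.

**(P1)** Let $G$ be a trace. Choose for each thread a computation whose memory operations have the labels of its events in $G$. If each read returns the value written by its source, or $0$ if it has none, then some run with trace $G$ performs these computations.

**(P2)** Let a thread read $x$ from $e$ and later from $e'$. If $e$ and $e'$ belong to one thread, then $e'$ does not precede $e$. If $e=e'$, all its reads of $x$ in between also have source $e$.

For (P1), replay a schedule that produced $G$, since the schedule alone determines the sources. For (P2), flush all buffers at the end of the run and order the writes to $x$ by their arrival in memory. The successive reads of one thread never move backwards in this order.

*The Reachability Problem.* Fix a class $\mathcal C$ of traces over $(\mathcal T,\mathcal X)$. An instance of $\mathcal C\text{-}\mathtt{Reach}[\mathtt D,\mathsf{Rl}]$ is a program over $(\mathcal T,\mathcal X)$ together with a target state for each thread. The question is whether a run with trace in $\mathcal C$ ends in these states. This form of target follows [4]. The targets of [1] name a single thread, which would let the width of a class sit in threads that do not affect the target.

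The class is *analysable* if a terminating algorithm accepts all positive instances and rejects all instances whose target is unreachable under unrestricted TSO. A class that is not analysable has an undecidable reachability problem, and so does every class containing it.

The class is *definable* if it consists exactly of the finite labelled graphs that satisfy some MSO sentence. In particular, the sentence must itself imply that the graph is a TSO trace. For example, the traces of runs with $k$ contexts form a definable class. The sentence guesses the context of each event and the context in which each write reaches memory, and checks the sources as in the buffer abstraction of [1]. This class has bounded treewidth, since at most $k|\mathcal X|$ writes are read by other threads and any other source is the reader's own latest write to the variable.

We use two known results.

- **(K1)** Reachability for single-thread programs over $\mathsf{Rl}_{\le n}$ is in PSPACE [1, Theorem 4, with one context].
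- **(K2)** Reachability under TSO is decidable over a finite domain [6], [4, Theorems 3.4 and 4.1].

## 4 Ribbons

A *channel* is a triple $(t,x,t')\in\mathcal T\times\mathcal X\times\mathcal T$. It has two *ports*: a sending port in $t$ and a receiving port in $t'$. A reads-from edge from $t$ to $t'$ on $x$ belongs to this channel. The edge is *primary* if its read is the first event of $t'$ with that source. By (P2), the primary edges of a channel form an order-preserving matching.

An *interval* is a set of consecutive events of one thread. An *$(N,H)$-ribbon* consists of pairwise disjoint intervals $I_0,\dots,I_H$ and primary edges $e_{j,i}$, for $1\le j\le H$ and $1\le i\le N$, such that:

1. $e_{j,i}$ joins $I_{j-1}$ and $I_j$;
2. for fixed $j$, all edges $e_{j,i}$ meet $I_{j-1}$ at the same port;
3. in each interval, all endpoints of edges with index $i$ strictly precede all endpoints of edges with index $i+1$.

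We call the edges with first subscript $j$ the $j$-th *hop*. A hop may lead from writes to reads or from reads to writes.

**Theorem 1.** *For every class $\mathcal C$, the following are equivalent: (i) $\mathcal C$ has bounded pathwidth; (ii) $\mathcal C$ has bounded treewidth; (iii) for some $N$ and $H$, no trace of $\mathcal C$ has an $(N,H)$-ribbon.*

The core of the proof concerns simpler structures. An *$m$-layout* is a set of points $\{1,\dots,n\}$, coloured with $m$ colours, with an involution $\mu$ that is increasing on each colour class. Its graph has the edges $\{p,p+1\}$ and $\{p,\mu(p)\}$. Ribbons in layouts are defined as above, with $\mu$-edges in place of primary edges and colours in place of ports.

**Lemma 1.** *For all $m,N,H$, the $m$-layouts without an $(N,H)$-ribbon have bounded pathwidth.*

Lemma 1 is proved in Appendix A.

*Proof of Theorem 1.* Clearly (i) implies (ii). Given a ribbon, cut each interval into $N$ pieces, one per index, and contract the pieces. This gives an $N\times(H+1)$ grid minor, so (ii) implies (iii).

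Assume (iii), and let $G\in\mathcal C$. List the threads one after another. Replace each event by a fixed point of $\mu$ with a special colour, followed by one point for each incident primary edge, coloured by its port. Let $\mu$ swap the two points of each primary edge. This is an $m$-layout $L$ with $m=2|\mathcal T|^2|\mathcal X|+1$. An event has at most $\theta=|\mathcal T|+2$ points.

Suppose that $L$ has an $((N+1)\theta+1,H)$-ribbon. Shrink each interval to the smallest one containing its endpoints. Each side of a hop lies in one thread, and two hops that meet in an interval interleave, so each interval lies in one thread. Keep only the indices $\theta+1,2\theta+1,\dots,N\theta+1$. Endpoints with different kept indices belong to different events, and these events lie wholly inside their intervals. This gives an $(N,H)$-ribbon in $G$, a contradiction. By Lemma 1, the pathwidth of $L$ is at most some $w$ independent of $G$.

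Let $G'$ be $G$ without its non-primary reads-from edges. It is a minor of $L$, so it has a path decomposition of width $w$. For an event $f$, let $\sigma_x(f)$ be the source, if any, of the last read of $x$ at or before $f$ in its thread. Add all $\sigma_x(f)$ to every bag that originally contains $f$. The bags now cover all edges of $G$.

Fix a write $e$ to $x$. By (P2), the events $f$ of a thread with $\sigma_x(f)=e$ form an interval, whose first event is joined to $e$ by a primary edge. Hence $\{e\}\cup\sigma_x^{-1}(e)$ is connected in $G'$, and the new bags containing $e$ are consecutive. We obtain a path decomposition of $G$ with bags of size at most $(w+1)(|\mathcal X|+1)$. ∎

## 5 State Reachability for TSO with an Order Relation

**Theorem 2.** *Let $\mathsf{Rl}$ be ordered. No class $\mathcal C$ of unbounded treewidth is analysable. In particular, $\mathcal C\text{-}\mathtt{Reach}[\mathtt D,\mathsf{Rl}]$ is undecidable.*

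We first make channels reliable, even when several of them share a variable. We then run a Turing machine along a ribbon.

*Reliable Channels.* Fix a set $K$ of channels and a finite set of symbols. To transmit a word $\gamma_1\cdots\gamma_n$, $n\ge1$, on $c\in K$, we frame it as the sequence of *letters*
$$(c,\ \gamma_i,\ i\bmod 2,\ [i=1],\ [i=n]),\qquad 1\le i\le n.$$
Number all possible letters $1,\dots,s$, and put
$$\beta=2s,\qquad M_a=2\beta^{a},\qquad n_a=\beta^{s+1-a},\qquad P=M_an_a=2\beta^{s+1}.$$
An *$a$-block* is a sequence of $P$ positive values, divided into $M_a$ consecutive *rows* of length $n_a$. Each row is strictly increasing and lies entirely below the previous row. The first $M_a/2$ rows are the *upper half* and the others are the *lower half*.

The *sender* of $c=(t,x,t')$ writes to $x$ one guessed block for each letter of a framed word. It checks that the maxima of its blocks increase, and that the minimum of block $i+2$ exceeds the maximum of block $i$. Thus
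$$\text{sent block } j' \text{ lies entirely above sent block } j \text{ whenever } j'\ge j+2. \tag{1}$$

The *receiver* guesses a framed word for $c$ and checks that the values it reads from $x$ form the corresponding blocks. It also checks that the lower half of block $i+1$ lies entirely below the upper half of block $i$. Both procedures work letter by letter, with finitely many registers and only the guard $<$.

For every word, some sequence of natural numbers passes both sets of checks. It suffices to arrange the lower halves $L_i$ and upper halves $U_i$ as
$$L_1<L_2<U_1<L_3<U_2<L_4<U_3<\cdots. \tag{2}$$

**Lemma 2.** *Consider a TSO run in which each channel of $K$ has one sender and one receiver, and all of them finish. Suppose that every nonzero write to a variable of these channels is made by a sender. Then on each channel the received word equals the sent word.*

*Proof.* Let $B$ be a received $a$-block. Its values are positive and distinct, so they have distinct sources, all in sent blocks. For a letter $b$, let $B_b$ be the set of positions of $B$ whose source is in a $b$-block. All $b$-blocks come from one sender, and no two are adjacent because of the parity bit. By (1), later $b$-blocks lie entirely above earlier ones. By (P2), the positions of $B_b$ occur in the order of their sources.

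If $B_b$ lies within one row, then $|B_b|\le n_a\le P/\beta$. Suppose that it meets two rows. Two positions of $B_b$ in different rows form a decreasing pair, so their sources lie in different rows of the same $b$-block. It follows that all of $B_b$ comes from a single $b$-block. Two positions in the same row form an increasing pair, so their sources share a row of that block. Therefore
$$|B_b|\le\min(M_a,M_b)\cdot\min(n_a,n_b),$$
which is at most $P/\beta$ for $b\neq a$.

The letters other than $a$ thus supply fewer than $sP/\beta=P/2$ positions. So $B_a$ meets both halves of $B$ and comes from a single sent $a$-block. Call that block the *witness* of $B$. It was sent on the receiver's channel, since the letter names the channel.

Let consecutive received blocks have witnesses $j$ and $j'$. Then $j\le j'$ by (P2), and $j\ne j'$ by parity. The receiver's check places a value of block $j'$ below a value of block $j$. By (1), $j'=j+1$. Finally, the two flags force the first and last witnesses to be the first and last sent blocks. ∎

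*Reduction from the Halting Problem.* Fix a deterministic universal Turing machine. A *batch* is a configuration of this machine, padded with blanks and followed by an end marker $\#$. For batches of equal length, a finite automaton that reads their symbols alternately can check the step relation $w\vdash w'$.

Given an input $\iota$, a set $K$ of channels and a thread $t_0$, we construct a program $\mathsf{Prog}(\iota,K,t_0)$. Each port of $K$ runs its sender or receiver once, spread over the whole run. To *pass* a symbol through a port means to advance that procedure by one block carrying the symbol. Passing is possible at both kinds of port, because receivers guess their symbols.

Each thread performs a sequence of *stages*, choosing the kind and the ports of each stage nondeterministically.

- An *initial stage* passes an initial batch for $\iota$ through an output port.
- A *step stage* uses distinct input and output ports. It alternately passes a symbol of a batch $w$ through the first and a symbol of a batch $w'$ through the second, and checks $w\vdash w'$.
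- A *final stage* passes a halting batch through an input port.

Every symbol is tagged with a port. A stage that uses $\pi$ for output tags the symbols with $\pi$. A stage that uses $\pi$ for input tags them with the other port of the same channel.

At any time, a thread may also perform an *idle* event of any kind on any variable. Such an event writes only $0$ and accepts any value it reads. Senders and receivers may use $\mathsf{arw}$ in place of $\mathsf{wt}$ and $\mathsf{rd}$, treating the unused half of the operation as idle. A thread may enter its target state between stages, once all its ports have finished. Thread $t_0$ must in addition have performed an initial stage.

**Lemma 3.** *(a) If some TSO run of $\mathsf{Prog}(\iota,K,t_0)$ reaches the target, then the machine halts on $\iota$. (b) If the machine halts on $\iota$ and $\mathcal C$ has unbounded treewidth, then for some $K$ and $t_0$ the target is reachable within $\mathcal C$.*

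*Proof.* (a) By Lemma 2, the two ports of a channel pass the same word, and hence the same sequence of batches. By the tags, each batch is the output of a stage at one port and the input of a stage at the other. Thus every stage with an output has a successor, no stage has two predecessors, and an initial stage has none. The chain of successors from an initial stage cannot repeat, so it ends in a final stage. Its batches form a halting computation.

(b) Let $w_1\vdash\dots\vdash w_H$ be a halting computation with batches of a common length $\ell$. By Theorem 1, some $G\in\mathcal C$ has an $(\ell HP,H)$-ribbon. Let $K$ be the set of its channels and $t_0$ the thread of $I_0$.

Hops $j$ and $j+1$ meet $I_j$ at different ports. Otherwise they would belong to one order-preserving matching and interleave on one side. They would then interleave on the other side too, whereas $I_{j-1}$ and $I_{j+1}$ are disjoint.

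Divide the indices into $\ell H$ consecutive groups of size $P$. For the $i$-th symbol of $w_j$, select the edges of hop $j$ in group $(i-1)H+j$. No two selected edges share an event. For $0<j<H$, the selected groups in $I_j$ alternate between hop $j$ and hop $j+1$. So $I_0$ can host the initial stage, $I_H$ the final stage, and every other $I_j$ the step $w_j\vdash w_{j+1}$. All unselected events are idle.

The selected edges of a channel preserve order, so both of its ports see the same sequence of groups. Frame the corresponding word and assign values as in (2). Every check succeeds, and every read can return the value of its source. By (P1), a run with trace $G$ reaches the target. ∎

There are finitely many pairs $(K,t_0)$. If $\mathcal C$ were analysable, running its algorithm on all the programs $\mathsf{Prog}(\iota,K,t_0)$ would decide whether the machine halts on $\iota$. This proves Theorem 2.

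## 6 Width Bounded Analysis

We now consider the classes that Theorem 2 leaves open. The class is fixed throughout and the program is the input. Unlike the bound of [1], our upper bound is not uniform in the numbers of threads and variables.

### 6.1 Lower-bound

**Lemma 4.** *If $\mathsf{Rl}$ is ordered and $\mathcal C\ne\emptyset$, then $\mathcal C\text{-}\mathtt{Reach}[\mathtt D,\mathsf{Rl}]$ is PSPACE hard.*

*Proof.* One thread guesses $v>0$ and stores bits in its registers as $0$ or $v$. It tests them by $r<v$ and $0<r$. With polynomially many registers and states, it simulates a linear bounded automaton without accessing memory, and may enter its target upon acceptance. The other threads may enter their targets freely. All threads may perform idle events, so they can produce any trace of $\mathcal C$. ∎

### 6.2 PSPACE Upper-bound

**Lemma 5.** *If $\mathcal C$ is definable and has bounded treewidth, then $\mathcal C\text{-}\mathtt{Reach}[\mathtt D,\mathsf{Rl}_{\le n}]$ is in PSPACE.*

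*Proof.* By Theorem 1, the pathwidth of $\mathcal C$ is at most some $w$. Every trace of $\mathcal C$ can therefore be built by a word of instructions on $w+1$ slots. An instruction creates a labelled event in a free slot, adds an edge between two occupied slots, or frees a slot. The words that build a model of a given MSO sentence and free all slots form a regular language [12]. Fix a finite automaton for this language.

We construct a single-thread program that guesses an accepted word. For each occupied slot, holding an event $e$ of a thread $t$, it stores two local configurations $\mathit{in}(e)$ and $\mathit{out}(e)$ of $t$. It also stores the values read and written by $e$, and which kinds of edge have been attached to $e$. Instructions are handled as follows.

- *Create $e$.* Guess $\mathit{in}(e)$. From there, simulate any sequence of transitions of $t$ that has exactly one memory operation, with the label of $e$. Record the values read and written, and the resulting configuration $\mathit{out}(e)$.
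- *Successor edge from $e$ to $f$.* Check $\mathit{out}(e)=\mathit{in}(f)$.
- *Reads-from edge from $e$ to $f$.* Check that $f$ read the value that $e$ wrote.
- *Free $e$.* If $e$ has no predecessor, check that $\mathit{in}(e)$ is initial. If it has no successor, check that $\mathit{out}(e)$ has the target state. If it is a read without a source, check that it read $0$.

At the end, each thread that had no event is simulated to its target using local operations only.

The checks succeed exactly when the recorded pieces join into computations that reach the target and satisfy the hypothesis of (P1). So the new program accepts if and only if the instance is positive. Since $w$ is fixed, it has polynomially many states and registers. The claim follows from (K1). ∎

Theorem 2 and Lemmas 4 and 5 give the dichotomy.

**Theorem 3.** *Let $\mathsf{Rl}$ be ordered and let $\mathcal C$ be a nonempty definable class. Then $\mathcal C\text{-}\mathtt{Reach}[\mathtt D,\mathsf{Rl}]$ is PSPACE complete if $\mathcal C$ has bounded treewidth, and undecidable otherwise.*

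### 6.3 Bounding the Width Alone

It is tempting to take as an under-approximation *all* TSO traces of width at most $w$. This fails. Two threads can exchange information by observing that their own writes have not been overwritten, and such observations create no edge between them.

**Theorem 4.** *There are three threads, a finite set of variables and a number $w$ such that the class of all their traces of pathwidth at most $w$ is not analysable for any ordered $\mathsf{Rl}$.*

The proof is in Appendix B.

## 7 State Reachability for TSO without an Order Relation

If $\mathsf{Rl}\subseteq\{=,\le\}$, the guards can be deleted, because they all hold once every value is replaced by $0$. In the proofs for this section we may therefore assume $\mathsf{Rl}\subseteq\{=,\ne\}$. Both conclusions about treewidth are now reversed.

**Theorem 5.** *Suppose that $\mathsf{Rl}$ is not ordered and each thread has at most $r$ registers. If a target is reachable with a trace of treewidth at most $w$, then it is reachable with the same trace using only values in $F=\{0,\dots,(w+3)(r+2)\}$. Hence every class of bounded treewidth is analysable.*

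*Proof.* For an event $e$, let $V(e)$ consist of $0$ and the register values of its thread just before and just after $e$. Then $|V(e)|\le r+2$, and $V(e)$ contains the values read and written by $e$.

Root a tree decomposition of width $w$. Working down from the root, choose for each bag an injection into $F$ of the values in the sets $V(e)$ of its events. Let it fix $0$ and agree with the injection of the parent on their common values. The bags containing $e$ are connected, so they all rename $V(e)$ in the same way. Adjacent events share a bag. In particular, each read still returns the value of its source.

It remains to rename the local operations between consecutive events of a thread. The valuations at the two ends of such a segment are renamed by a single injection. Apply it throughout the segment to $0$ and to the at most $2r$ values in these valuations. Whenever any other value is guessed and is not already in a register, give it a name in $F$ that differs from these at most $2r+1$ names and from the current register contents. This preserves all equalities and disequalities between registers. The segments before the first event and after the last, and threads without events, are treated in the same way. Now apply (P1).

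To analyse a class of treewidth at most $w$, restrict the domain to $F$ and use (K2). Every run over $F$ is also a run over $\mathtt D$. ∎

**Theorem 6.** *There is a definable class $\mathcal C$ of unbounded treewidth such that $\mathcal C\text{-}\mathtt{Reach}[\mathtt D,\mathsf{Rl}]$ is decidable whenever $\mathsf{Rl}$ is not ordered.*

The proof is in Appendix C.

## 8 Conclusion

For ordered data and fixed threads and variables, context bounding can be relaxed to any definable class of bounded treewidth without leaving PSPACE. It cannot be relaxed to any class of unbounded treewidth without losing decidability. The proofs of Theorems 1–3 use TSO only through (P1) and (P2).

Two questions remain. Our proof of Theorem 1 gives no explicit bound on the pathwidth. For (dis)equality tests, Theorems 5 and 6 show that the boundary of analysability lies strictly beyond bounded treewidth, but we have not characterised it.

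## A Proof of Lemma 1

Let $\mathcal L$ be the class of $m$-layouts without an $(N,H)$-ribbon, and suppose that its pathwidth is unbounded. Graphs that exclude a fixed forest as a minor have bounded pathwidth [17], and a minor of maximum degree three occurs as a subdivision. So for every $h$, some member of $\mathcal L$ contains a subdivision of the complete binary tree of height $h$.

Choose such a layout $L_h$ with the fewest points. Fix a subdivision in it and *mark* the points that represent nodes of the tree. Note that $|L_h|\to\infty$. The *boundary* of a set of points is the number of edges leaving it. We show that unmarked sets of small boundary must be small, and then we find a large one.

**Claim 1.** *For every $b$ there is $q(b)$, independent of $h$, such that every unmarked set $S\subseteq L_h$ of boundary at most $b$ has at most $q(b)$ points.*

*Proof.* View layouts as relational structures with the successor relation, $\mu$ and the colours. Membership in $\mathcal L$ is expressed by an MSO sentence, of quantifier rank $\rho$ say. Regard $S$ as a structure with at most $b$ constants, naming the inner endpoint of each boundary edge.

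Call two finite structures with the same constant symbols *equivalent* if they satisfy the same MSO sentences of rank at most $\rho$, and the same sets of pairs of constants can be joined by vertex-disjoint, possibly trivial, paths. There are finitely many equivalence classes. Let $q(b)$ bound the size of a smallest member of each.

Replace $S$ by a smallest equivalent structure and reattach the boundary edges to its constants. Agreement on MSO sentences of rank $\rho$ is preserved by disjoint unions and by adding edges between constants [12]. So the result belongs to $\mathcal L$. Since $S$ is unmarked, the subdivision meets it in disjoint paths between constants, and these paths can be replaced as well. The minimality of $L_h$ gives $|S|\le q(b)$. ∎

**Claim 2.** *There are $b$ and $c$ such that, for every $\ell$, some $L_h$ contains sets $S_1\subsetneq\dots\subsetneq S_\ell$, each of boundary at most $b$, with $|S_\ell|\le c\ell$.*

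*Proof.* A *family* consists of sets $P_h\subseteq L_h$, for infinitely many $h$, with $|P_h|\ge\delta|L_h|$ for some fixed $\delta>0$. A subfamily may use fewer $h$, smaller sets and a smaller $\delta$. A function $f$ on a family *diverges* if $\min_{p\in P_h}|f(p)|\to\infty$. We need two facts.

**(F1)** *Every function from a family to $\mathbb Z\cup\{\infty\}$ is a constant integer on some subfamily, or diverges on some subfamily.* If some integer is taken on a fraction of $P_h$ that does not tend to $0$, keep those points for suitable $h$. Otherwise keep the half of each $P_h$ on which $|f|$ is largest. Both outcomes persist in further subfamilies.

**(F2)** *Let $g_1,\dots,g_d$ be strictly increasing maps $P_h\to L_h$. For each $\ell$ and all large $h$, there are $p_1<\dots<p_\ell$ in $P_h$ with $\sum_i\big(g_i(p_\ell)-g_i(p_1)\big)\le 2d\ell/\delta$.* Indeed, $P_h$ contains at least $\delta|L_h|/(2\ell)$ disjoint groups of $\ell$ consecutive elements, and the sums for these groups total at most $d|L_h|$.

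We build a tree of strictly increasing maps $P_h\to L_h$, called *tracks*, passing to subfamilies as we go. The difference of any two distinct tracks will diverge. Start with $P_h=L_h$ and the identity map as the root.

Process each pair of a track $g$ and a colour $a$ as follows. Let $f(p)$ be an integer of least absolute value such that $g(p)+f(p)$ has colour $a$, or $\infty$ if there is none. Apply (F1). If $f$ diverges, call $a$ *absent* from $g$. Otherwise $f$ is a constant $k$, and the map $p\mapsto\mu(g(p)+k)$ is strictly increasing. Apply (F1) to its difference with each existing track. If all these differences diverge, add the map as a child of $g$. Whether or not it is added, we have recorded an identity
$$\mu(g(p)+k)=g'(p)+k' \tag{3}$$
for a track $g'$ and a constant $k'$, where $g(p)+k$ has colour $a$.

At any point of the construction, let $\kappa$ bound all recorded $|k|$ and $|k'|$. Given $\ell$, apply (F2) to the current tracks and put
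$$W_g=[\,g(p_1)-\kappa,\ g(p_\ell)+\kappa\,]\cap L_h .$$
The lengths of these intervals are bounded independently of $h$. For large $h$, divergence therefore implies that they are pairwise disjoint, and that $W_g$ contains no colour absent from $g$.

Suppose that the tree acquires a branch $g_0,\dots,g_H$, with $g_j(p)=\mu(g_{j-1}(p)+k_j)$. Take $\ell=N(2\kappa+1)$ and
$$e_{j,i}=\{g_{j-1}(p)+k_j,\ g_j(p)\}\quad\text{for } p=p_{i(2\kappa+1)} .$$
In $W_{g_j}$, the endpoints with index $i$ lie within distance $\kappa$ of $g_j(p_{i(2\kappa+1)})$, and these centres are at least $2\kappa+1$ apart. So the edges form an $(N,H)$-ribbon with intervals $W_{g_j}$, which is impossible. The tree thus has depth less than $H$. Each track has at most $m$ children, so the construction stops, with $d$ tracks say.

Now fix the final family and $\kappa$. For given $\ell$ and large $h$, put
$$S_t=\bigcup_g\,[\,g(p_1),\ g(p_t)\,],\qquad 1\le t\le\ell.$$
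These sets increase strictly, and $|S_\ell|\le 2d\ell/\delta+d$.

Consider a $\mu$-edge that leaves $S_t$ at a point $z$ in the interval of $g$. The colour of $z$ is not absent from $g$, so an identity (3) was recorded for it. If $z$ is farther than $\kappa$ from both ends of its interval, then $g(p_1)+k\le z\le g(p_t)+k$. As $\mu$ is increasing on this colour,
$$g'(p_1)+k'\le\mu(z)\le g'(p_t)+k'.$$
Since $\mu(z)\notin S_t$, it lies within distance $\kappa$ of an end of the interval of $g'$. Hence every boundary edge, including each successor edge, has an endpoint within distance $\kappa$ of one of the $2d$ interval ends. Degrees are at most three, so $b=6d(2\kappa+1)$ suffices. ∎

To finish, we count the marks in the sets $S_t$ of Claim 2. The number of marks below any edge of the rooted subdivision has the form $2^j-1$, and so does the total number of marks. To count those in $S_t$, start with the total if the root is in $S_t$, and with $0$ otherwise. Then add the marks below each downward edge that enters $S_t$, and subtract the marks below each one that leaves it. The count is thus a sum of $b+1$ terms $\pm(2^j-1)$ with $j\ge0$.

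Choose $u=O(\log\ell)$ with $2^u>c\ell$. Each count is determined by its residue modulo $2^u$, and each term has at most $2u+2$ possible residues. So the $\ell$ sets have at most $(2u+2)^{b+1}$ different counts. For large $\ell$, there are therefore $t<t'$ with the same count and $t'-t>q(2b)$. The set $S_{t'}\setminus S_t$ is unmarked, has boundary at most $2b$, and has more than $q(2b)$ points. This contradicts Claim 1. ∎

## B Proof of Theorem 4

We use threads $t_0,t_1,t_2$ and the protocol of Section 5 on the channels $(t_0,x,t_1)$ and $(t_2,y,t_0)$. Thread $t_0$ performs an initial stage for the input $\iota$, any number of step stages, and a final stage. It outputs on the first channel and inputs on the second, without port tags. Threads $t_1$ and $t_2$ will forward the output of $t_0$ to its input through locks. There are no idle events. A thread may reach its target only when its ports have finished and it has released all its locks.

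*Locks.* Thread $t_1$ has identity $0$. Thread $t_2$ guesses an identity $v>0$, which $t_1$ learns in the opening handshake below. To *acquire* a variable $z$, a thread writes its identity to $z$ and then performs an $\mathsf{arw}$ on a private variable, which forces the write to memory. To *release* $z$, it reads $z$ and checks that it finds its own identity, using the guard $r<v$ or $0<r$. It *holds* $z$ from the end of the acquisition until the release.

In a run that reaches the target, the two threads never hold a lock together. Otherwise, consider the thread whose write reached memory first. Its value has been overwritten, and it does not write $z$ again before its release, so the release fails.

*Turns.* We use locks $z_0,z_1,z_2$, indexed modulo $3$, and one further lock for each symbol of a batch. First $t_1$ acquires $z_1$ and $t_2$ acquires $z_2$. They then perform an opening handshake on two fresh variables: $t_2$ writes $v$, then $t_1$ reads a positive value and writes it back, and $t_2$ reads a positive value.

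They then execute *turns* $0,1,2,\dots$, the even ones by $t_1$ and the odd ones by $t_2$. Turn $i$ acquires $z_i$, executes a body, and releases $z_{i+1}$.

- In its body, $t_1$ releases any symbol locks it holds, receives a symbol $\gamma$ from $t_0$, and acquires the locks of all symbols other than $\gamma$.
- In its body, $t_2$ guesses a symbol, acquires and releases its lock, and sends the symbol to $t_0$.

After its last turn, each of the two threads writes $v$ to a fresh variable and must read a positive value from that of the other. Only after this closing handshake does it release its remaining locks.

*Soundness.* Consider a run that reaches the target. We show by induction on $i$ that if turn $i+1$ occurs, then turn $i$ occurs and ends before turn $i+1$ has acquired $z_{i+1}$. The other thread acquired $z_{i+1}$ before turn $i+1$ began. For $i\le1$ this follows from the opening handshake. For $i\ge2$ it did so in turn $i-2$, by the induction hypothesis applied to turn $i-1$. It releases that lock at the end of turn $i$ or, if it omits turn $i$, after the closing handshake. The latter is too late for turn $i+1$, so mutual exclusion gives the claim.

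Consequently, throughout the body of turn $2k+1$, thread $t_1$ holds all symbol locks except that of the symbol it received in turn $2k$. So $t_2$ sends a prefix of the word that $t_1$ receives. By Lemma 2, the input of $t_0$ is a prefix of its output. Its $j$-th input batch therefore equals its $j$-th output batch, and the machine halts on $\iota$.

*Completeness.* Suppose that the machine halts, and choose the values on both channels as in (2). Thread $t_0$ follows the halting computation and keeps its output in its buffer. Whenever it needs an input symbol, that symbol is already buffered. The oldest block moves to memory one write at a time while $t_1$ reads it during its turn. Then $t_2$ takes its turn, and $t_0$ reads the block of $t_2$ one write at a time. Threads $t_1$ and $t_2$ flush every write immediately. This run reaches the target.

In its trace, each release reads the thread's own latest write to the lock, and each $\mathsf{arw}$ except a thread's first reads that thread's previous one. The reads-from edges on $x$ and on $y$ form two order-preserving matchings that use disjoint events of $t_0$. We can therefore interleave the three threads so that the endpoints of each of these edges are adjacent.

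Any cut of this linear order is crossed by at most three successor edges and at most two reads-from edges per variable. The pathwidth is thus at most $w=2|\mathcal X|+3$. The set $\mathcal X$ depends only on the fixed universal machine, so an algorithm analysing this class would decide the halting problem. ∎

## C Proof of Theorem 6

Take threads $t_s,t_1,t_2,t_d$ and variables $x,y_1,y_2$. Let $\mathcal C$ consist of all traces without $\mathsf{arw}$ in which $t_s$ only writes $x$, each $t_i$ only reads $x$ and writes $y_i$, and $t_d$ only reads $y_1$ and $y_2$.

*Definability.* A graph of this shape is a trace exactly when, for each reader and variable, the reads without a source come first and the sources of the other reads are nondecreasing. For sufficiency, run $t_s$ without flushing. Then flush its buffer while $t_1$ and $t_2$ run, and finally flush their two buffers as $t_d$ requires. The condition is expressible in MSO.

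*Treewidth.* Let $t_s$ write $n^2$ times. Let each $t_i$ read every write and follow each read with a write. For $k=1,\dots,n^2-n$, let $t_d$ read write $k+n$ of $t_1$ and then write $k$ of $t_2$. For each $k$, contract the $k$-th writes of the three writers and all reads of them into one vertex. The result has the edges $\{k,k+1\}$ and $\{k,k+n\}$, so it contains the $n\times n$ grid.

*Decidability.* Say that a sequence of values *follows* $w$ if it is obtained from $0w$ by deleting and repeating entries. By (P1), an instance is positive exactly when the four threads have computations to their targets in which each sequence read from a variable follows the sequence written to it.

Call two local configurations of $t_s$ *similar* if they have the same state and the same pattern of equalities among registers. Let $Q$ be the number of similarity classes. Every computation of $t_s$ splits into at most $2Q$ pieces, each of which either has similar endpoints or is a single transition. To obtain the pieces, repeatedly advance to the last configuration similar to the current one and then take one transition. The list of endpoints and single transitions is a *skeleton* of the computation.

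A piece with similar endpoints leads from some $\gamma$ to $\pi(\gamma)$, where $\pi$ is a permutation of $\mathtt D$ of finite order. The transitions of $t_s$ commute with permutations, since its guards are only $=$ and $\ne$. Hence there is a return path
$$\pi(\gamma)\to^*\pi^2(\gamma)\to^*\cdots\to^*\gamma .$$
Two computations with the same skeleton can thus be merged. For each piece with similar endpoints, take the first version, return, and take the second version. The merged computation writes a sequence that contains both original sequences as subsequences.

We may therefore give $t_1$ and $t_2$ private copies of $t_s$, provided that the copies share a skeleton. A single-thread program can simulate this system. It guesses and stores a skeleton, and checks the required similarities. It then interleaves the five components, keeping one register for each $y_i$ and one for each copy of $x$, and checks that both copies of $t_s$ respect the skeleton.

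In any such interleaving, each read sequence follows the corresponding written sequence. Conversely, any computations with this property can be interleaved: advance each $t_i$ only as far as the next read of $t_d$ requires, advance each copy of $t_s$ only as far as its reader requires, and finish the components in the same order at the end. The single-thread program accepts exactly the positive instances, so (K1) decides the problem. ∎
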